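# The Optimal Rate of Adaptive Input Data Collection and Simulation for Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker divides a budget between input data and simulation to find the best of $k$ solutions. For static allocations and finitely many input parameters, Song and Kim (2025) derived the exponential rate at which the expected posterior preference of the estimated most probable best converges to one. We determine the best rate, $V^*$, over all consistent adaptive procedures, on any compact parameter space. On a finite space with at least two points, $V^*$ strictly exceeds the best static rate, and the ratio is unbounded under grid refinement. On a continuous space, every consistent static design has rate zero while $V^*$ is positive. Like the best static rate, $V^*$ is attained by a procedure tuned to the problem. We also give an algorithm that uses no knowledge of the output distributions and has rate at least $V^*/(k+3)$, and we prove that this fraction cannot be improved. The results include compact nonparametric input models.

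## 1. Introduction

A simulation study that compares several designs has two sources of error. The input distributions are estimated from finitely many observations, and the mean performances are estimated from finitely many replications. When observations and replications are paid for from one budget, a ranking and selection (R&S) procedure must decide how much of each to buy.

Song and Kim (2025) study this decision with Bayesian input models. They select the *most probable best* (MPB), the solution most likely to be optimal under the posterior. Their Theorem 2 gives the exponential convergence rate of the estimated MPB's expected posterior preference when the parameter space is finite and the sampling ratios are static. We call the maximum of this rate $V^{\rm stat}$; it is $V(0)$ in their notation. Their Theorem 3 states that the ratios of their algorithm, OSAR, converge to nearly optimal static ratios. For continuous parameters they prove consistency without a rate, and they leave nonparametric input models open.

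A static design reserves replications at every plausible parameter, because a simulation error could occur at any of them. The reserves add up, so $V^{\rm stat}$ vanishes as the parameter grid is refined. An adaptive procedure can hold a single reserve and spend it where an error appears to have occurred. This paper determines how much is gained by doing so, under the same criterion.

**Related Literature.** The MPB is studied by Kim, Kim and Song (2022) and applied to data acquisition by Kim and Song (2022). Ungredda et al. (2022) and Wang and Zhou (2025) allocate data and simulation budgets for continuous parameters, using value of information and asymptotic normality, respectively. We know of no earlier optimal rate for adaptive procedures under the criterion of Song and Kim (2025).

Without input uncertainty, the static theory is due to Glynn and Juneja (2004). Convergence to the optimal static ratios does not imply that the static rate, or even a positive rate, is achieved (Wu and Zhou 2018, Li and Wan 2026). In general no procedure matches the static rate on every problem (Degenne 2023, Goldberger 2026). Komiyama et al. (2022) and Degenne (2023) therefore ask what fraction of a benchmark rate can be guaranteed. The preprint arXiv:2612.46213 finds this fraction for Gaussian problems with the two-solution rate as benchmark.

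Several of our tools come from elsewhere. Guessing an answer and then verifying it goes back to Chernoff (1959); Kartik et al. (2019) give a fixed-horizon version. Boundary-crossing times of sample means are used in R&S by Li et al. (2023). Our upper bounds use changes of measure as in Kaufmann et al. (2016), and Theorem 3 follows the one-coordinate perturbation scheme of Degenne (2023).

**Our contribution.** Let $d_\ell(\theta)$ be the information per unit cost that input source $\ell$ provides against parameter $\theta$. Let $C(\theta)$ be the rate of the hardest two-solution comparison at $\theta$, set to zero where the true optimum is not best. We show that the optimal rate is

$$V^*=\max_{\beta\in\Delta}\ \min_{\theta\in\Theta}\ \max\{\beta^\top d(\theta),\,C(\theta)\},\tag{1}$$

where $\Delta$ is the probability simplex over the input sources. In the static formula, all sources and all solution–parameter pairs compete for the budget. In (1), only the sources compete, and the number of parameters plays no role. We then construct an untuned algorithm that attains the best possible guaranteed fraction of $V^*$. All our rates describe the loss of the adaptive procedure itself, rather than that of a limiting static allocation.

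**Paper Organization.** Section 2 states the model, and Section 3 gives two estimates of the loss. Section 4 establishes (1). Section 5 presents the untuned algorithm, and Section 6 treats continuous and nonparametric input models. The proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $L\ge1$ independent input sources. Source $\ell$ produces i.i.d. observations with density $f^\ell_{\theta_0^\ell}$ at cost $c_\ell>0$ each. The unknown parameter $\theta_0=(\theta_0^1,\dots,\theta_0^L)$ lies in $\Theta=\prod_\ell\Theta^\ell$, which has at least two points. The prior is $\pi_0=\prod_\ell\pi_0^\ell$, and $\pi_m$ is the posterior after $m=(m_1,\dots,m_L)$ observations. Put

$$d_\ell(\theta)=\mathsf D^{\rm KL}(\theta_0^\ell\,\|\,\theta^\ell)/c_\ell,\qquad d=(d_1,\dots,d_L).$$

**Assumption 1.** For each $\ell$:

- (a) $\Theta^\ell$ is a compact metric space, and $\pi_0^\ell$ has full support.
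- (b) The density is jointly measurable in the parameter and the observation, and $\{\log(f^\ell_{\theta^\ell}/f^\ell_{\theta_0^\ell}):\theta^\ell\in\Theta^\ell\}$ is a Glivenko–Cantelli class under $\theta_0^\ell$.
- (c) $d_\ell$ is finite and continuous, and vanishes only when $\theta^\ell=\theta_0^\ell$.

This is Assumption 4 of Song and Kim (2025), written for general metric spaces and with identifiability made explicit.

A replication of solution $i\in\{1,\dots,k\}$ at $\theta$ costs one unit and returns an independent output $Y_i(\theta)$ with law $\nu_{i,\theta}$ and mean $\eta_i(\theta)$. A *simulator* is a measurable family $\nu=(\nu_{i,\theta})$ with continuous means and uniformly bounded variances. The *favorable set* of $i$ is $\Theta_i=\{\theta:\eta_i(\theta)=\min_j\eta_j(\theta)\}$. The true optimum is $i_0=\arg\min_i\eta_i(\theta_0)$, and the MPB is $i^*(\pi_m)=\arg\max_i\pi_m(\Theta_i)$.

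Let $\Lambda_i(u,\theta)=\log\mathrm E\,e^{uY_i(\theta)}$, with primes denoting derivatives in $u$. Let $J(\theta)=[\min_j\eta_j(\theta),\max_j\eta_j(\theta)]$.

**Assumption 2.** The optimum $i_0$ is unique, and no $Y_i(\theta)$ is degenerate. Each $\Lambda_i$ is finite and continuous on an open set $O_i\subseteq\mathbb R\times\Theta$ whose section at every $\theta$ is an interval containing $0$. For every $x\in J(\theta)$, the equation $\Lambda_i'(u,\theta)=x$ has a solution $u_i(x,\theta)$ in that section.

For finite $\Theta$, this is the usual condition of Glynn and Juneja (2004), whose rate functions Song and Kim use.

Given a budget $T$, a *procedure* repeatedly chooses an input source or a pair $(i,\theta)$ to sample, at total cost at most $T$. Its choices may depend on the past and on independent randomization. It then reports a measurable estimate $\hat\imath_T(\theta)$ of the best solution at every $\theta$. Set

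$$\widehat\Theta_i=\{\theta:\hat\imath_T(\theta)=i\},\qquad i_T^*=\arg\max_i\pi_m(\widehat\Theta_i).$$

The loss and its expectation are

$$\mathcal L_T=1-\pi_m(\widehat\Theta_{i_T^*})\,1\{i_T^*=i^*(\pi_m)\},\qquad \mathcal E_T=\mathbb E_\nu[\mathcal L_T].\tag{2}$$

Throughout, $\mathbb P_\nu$ and $\mathbb E_\nu$ are conditional on the $L$ infinite streams of input data, and "almost surely" refers to those streams. For a static allocation with sample-mean reports, $\mathcal E_T$ is exactly the quantity in Theorem 2 of Song and Kim (2025). We say that a procedure *has rate at least $r$* if $\liminf_T-T^{-1}\log\mathcal E_T\ge r$ almost surely.

Reporting $i_0$ everywhere would make (2) vanish on one problem without learning anything. The following requirement excludes such procedures.

**Definition 1.** A procedure is *consistent* for $\nu$ if, almost surely,

$$\min_\ell m_\ell\to\infty\quad\text{and}\quad\pi_0\{\theta:\theta\notin\Theta_{\hat\imath_T(\theta)}\}\to0\qquad\text{in }\mathbb P_\nu\text{-probability}.$$

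It is *universally consistent* if this holds for every simulator.

The static procedures of Song and Kim are universally consistent by their Assumptions 5 and 7. Our upper bounds need consistency on a much smaller class. A *tilt* of $\nu$ is a simulator $\nu'$ with

$$\frac{d\nu'_{i,\theta}}{d\nu_{i,\theta}}(y)=\exp\{h_i(\theta)y-\Lambda_i(h_i(\theta),\theta)\},$$

where each $h_i$ is continuous with graph in $O_i$. Tilting a normal simulator changes only its means.

## 3. Asymptotic Properties of the Loss

For $x\in J(\theta)$, the rate function of the sample mean is

$$I_i(x,\theta)=x\,u_i(x,\theta)-\Lambda_i(u_i(x,\theta),\theta).$$

If $\eta_i(\theta)\ge\eta_{i_0}(\theta)$, define, for $a,a'\ge0$,

$$g_i(a,a';\theta)=\min_x\{aI_i(x,\theta)+a'I_{i_0}(x,\theta)\},\qquad C_i(\theta)=\min_x\max\{I_i(x,\theta),I_{i_0}(x,\theta)\}.$$

Both minima are over $x\in[\eta_{i_0}(\theta),\eta_i(\theta)]$. The second is attained at the point $x_i(\theta)$ where the two rate functions are equal. If $\eta_i(\theta)<\eta_{i_0}(\theta)$, set $g_i=C_i=0$. Directly from the definitions,

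$$\min\{a,a'\}\,C_i(\theta)\le g_i(a,a';\theta)\le(a+a')\,C_i(\theta).\tag{3}$$

The function in (1) is $C(\theta)=\min_{i\ne i_0}C_i(\theta)$. For normal outputs with standard deviations $\lambda_i(\theta)$,

$$C(\theta)=\min_{i\ne i_0}\frac{(\eta_i(\theta)-\eta_{i_0}(\theta))_+^2}{2(\lambda_i(\theta)+\lambda_{i_0}(\theta))^2}.\tag{4}$$

The function $C$ is continuous (Lemma EC.1) and positive at $\theta_0$. For $\beta$ with positive entries, $\beta^\top d$ is positive everywhere else. Hence $0<V^*\le C(\theta_0)$.

An adaptive procedure need not have limiting ratios. We therefore need the familiar posterior estimate (Russo 2020; Song and Kim 2025, Theorem 1) in a form that is uniform over allocations.

**Lemma 1.** *Under Assumptions 1 and 2, almost surely there are $\delta_T\to0$ and $m^*<\infty$ with the following properties.*

*(a) For all $m$ with $c^\top m\le T$ and all Borel sets $A$,*

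$$e^{-T\delta_T}\int_Ae^{-\sum_\ell c_\ell m_\ell d_\ell}\,d\pi_0\ \le\ \pi_m(A)\ \le\ e^{T\delta_T}\int_Ae^{-\sum_\ell c_\ell m_\ell d_\ell}\,d\pi_0 .$$

*(b) If $\min_\ell m_\ell\ge m^*$, then $i^*(\pi_m)=i_0$ and $p_T\le\mathcal L_T\le2p_T$, where $p_T=\pi_m\{\hat\imath_T\ne i_0\}$.*

The next lemma bounds the loss under one simulator in terms of the procedure's behavior under another.

**Lemma 2.** *Suppose each $\nu'_{i,\theta}$ is equivalent to $\nu_{i,\theta}$. Suppose $\log(d\nu'_{i,\theta}/d\nu_{i,\theta})$ has mean $\kappa_i(\theta)$ and variance at most $M$ under $\nu'_{i,\theta}$. Let $K_T$ be the sum of $\kappa_i(\theta)$ over the replications made, and let $\mathcal L_T$ be the loss for $\nu$. For all $r$ and all $\varepsilon>0$,*

$$\mathbb E_\nu[\mathcal L_T]\ge e^{-(r+\varepsilon)T}\Big(\mathbb P_{\nu'}(K_T-\log\mathcal L_T\le rT)-\frac{M}{\varepsilon^2T}\Big).$$

## 4. Optimal Adaptive Learning of the Most Probable Best

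Both of our algorithms begin in the same way. For each $T$, partition $\Theta$ into $B\le T^{1/4}$ Borel cells $Q_b$ with representatives $\theta_b\in Q_b$, so that the largest diameter tends to zero. Compactness makes this possible. If $\Theta$ is finite, the cells are eventually single points. Put

$$n_0=\lceil\sqrt T\rceil,\qquad T'=\Big\lfloor T-2kBn_0-n_0\sum\nolimits_\ell c_\ell\Big\rfloor=T-O(T^{3/4}).$$

To *initialize* is to take $n_0$ observations from each source and $n_0$ replications at each $(i,\theta_b)$. To *spend $t$ with ratios $\beta$* is to take $\lfloor t\beta_\ell/c_\ell\rfloor$ further observations from each source $\ell$. The algorithms need only be defined for large $T$.

Let $\beta^*$ attain the maximum in (1). For $\theta\in\Theta_{i_0}$, let $x(\theta)=\min_{i\ne i_0}x_i(\theta)$.

> **Algorithm 1 (tuned verification).**
>
> 1. Initialize.
> 2. Visit in turn the pairs $(i,\theta_b)$ with $C(\theta_b)\ge V^*$. Simulate each until its sample mean is below $x(\theta_b)$ if $i=i_0$, or above $x(\theta_b)$ if $i\ne i_0$. Halt this step if the number $N$ of extra replications reaches $T'$.
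> 3. Spend $T'-N$ with ratios $\beta^*$.
> 4. On each $Q_b$, report the solution with the smallest sample mean at $\theta_b$.

For finite $\Theta$, Step 4 is the estimator of Song and Kim, so only the sampling rule has changed. The constants in Algorithm 1 are computed from a target problem, as optimal static ratios are. Its purpose is to identify the benchmark.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every procedure that is consistent for all tilts of $\nu$ satisfies*

$$\limsup_{T\to\infty}-\frac1T\log\mathcal E_T\le V^*\quad\text{almost surely.}$$

*(b) Algorithm 1, tuned to $\nu$, is universally consistent. Under $\nu$ it satisfies*

$$\lim_{T\to\infty}-\frac1T\log\mathcal E_T=V^*\quad\text{almost surely.}$$

*The limit is unchanged if $\widehat\Theta_{i_T^*}$ in (2) is replaced by its intersection with the true favorable set $\Theta_{i_T^*}$.*

The inner maximum in (1) arises as follows. Step 2 normally uses a negligible part of the budget. It uses an amount $t$ with probability at most about $e^{-V^*t}$. In that event the remaining budget still reduces the loss to about $e^{-V^*(T-t)}$. The product does not depend on $t$.

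In our notation, the optimal static rate of Song and Kim on a finite space is

$$V^{\rm stat}=\max_{\alpha,\beta}\ \min_{\theta\in\Theta}\Big\{\beta^\top d(\theta)+\min_{i\ne i_0}g_i(\alpha_i(\theta),\alpha_{i_0}(\theta);\theta)\Big\},\tag{5}$$

where $\alpha,\beta\ge0$ and $\sum_{i,\theta}\alpha_i(\theta)+\sum_\ell\beta_\ell=1$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\Theta$ is finite. Let $\alpha_0=\sum_i\alpha_i(\theta_0)$ at an optimum of (5). Then $0<\alpha_0<1$, and*

$$V^*\ge\frac{V^{\rm stat}}{\max\{\alpha_0,1-\alpha_0\}}>V^{\rm stat}.$$

## 5. Sequential Sampling without Knowledge of the Simulator

An untuned procedure does not know which apparently unfavorable cells are simulation errors. It must choose which cells to test and which data to buy. One linear program (LP) answers both questions. For a nonempty set $S$ of cells, LP duality gives

$$v(S)=\max_{\beta\in\Delta}\min_{b\in S}\beta^\top d(\theta_b)=\min_{\mu}\max_\ell\sum_{b\in S}\mu(b)\,d_\ell(\theta_b),\tag{6}$$

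where $\mu$ ranges over probability vectors on $S$. Let $\beta_S$ and $\mu_S$ be optimizers. We collect data according to $\beta_S$ and simulate according to $\mu_S$.

The algorithm has three settings:

- budget shares $s_1>0$ and $s_2,s_3\ge0$ that sum to one, with default $(s_1,s_2,s_3)=(k,2,1)/(k+3)$;
- positive ratios $w_1,\dots,w_k$ that sum to one, with default $w_i=1/k$;
- continuous weights $q_{ij}:\Theta\to(0,1)$, with default $q_{ij}=1/2$.

A *duel* between a challenger $i$ and an incumbent $j$ at $\theta_b$ makes one fresh replication per step. After $n$ steps it has made $\lfloor nq_{ij}(\theta_b)\rfloor$ replications of $i$, and the rest are of $j$. It *finishes* at the first $n\ge n_0$ at which the average of $j$ is below that of $i$. A cell is *open* if it has an unfinished duel, and *closed* otherwise.

> **Algorithm 2 (Select, Challenge, Collect: SCC).**
>
> 1. Initialize. Let $\hat b$ be the cell whose representative has the largest input likelihood.
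> 2. (Select) Make $\lfloor s_1w_iT'\rfloor$ fresh replications of each $i$ at $\theta_{\hat b}$. The incumbent $j$ is the solution with the smallest average.
> 3. For every $b\ne\hat b$ and $i\ne j$, run the first $n_0$ steps of a duel at $\theta_b$.
> 4. (Challenge) Perform $n_0$ rounds, stopping if no cell is open. In each round let $S$ be the set of open cells. Give each $b\in S$ a total of $\lfloor s_2T'\mu_S(b)/n_0\rfloor$ steps, one at a time to its unfinished duels, or fewer if it closes.
> 5. (Collect) Let $S$ be the set of cells still open. Spend the remaining budget, which is at least $s_3T'$, with ratios $\beta_S$. Use equal ratios if $S$ is empty.
> 6. Report $j$ on the closed cells. On each open cell, report the solution with the smallest initial sample mean.

Cells never reopen, so SCC solves at most $B$ LPs. Define

$$H=\min_{i\ne i_0}g_i(w_i,w_{i_0};\theta_0),\qquad C^q(\theta)=\min_{i\ne i_0}g_i\big(q_{ii_0}(\theta),1-q_{ii_0}(\theta);\theta\big),$$

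$$W=\max_{\beta\in\Delta}\ \inf_{\theta\ne\theta_0}\{s_3\,\beta^\top d(\theta)+s_2\,C^q(\theta)\}.\tag{7}$$

Here $H$ is the classical R&S rate at $\theta_0$. Formula (7) has the form of (5), except that every parameter is credited with the whole share $s_2$.

**Theorem 2.** *Under Assumption 1, SCC is universally consistent. If Assumption 2 also holds, then:*

*(a) SCC has rate at least $\min\{s_1H,W\}$.*

*(b) For every $\varepsilon>0$, almost surely,*

$$\mathbb P_\nu\big(\pi_m(\Theta_{i_T^*})\ge1-e^{-(W-\varepsilon)T}\big)\to1.$$

Part (b) concerns the true favorable set. The exponential convergence is therefore not produced by overestimating that set.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) With its default settings, SCC has rate at least $V^*/(k+3)$.*

*(b) Suppose the outputs are normal with known variances, and take $q_{ij}=\lambda_i/(\lambda_i+\lambda_j)$. With $s_2=s_3$, SCC has rate at least $\min\{s_1H,(1-s_1)V^*/2\}$.*

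*(c) With the outputs and weights of (b) and finite $\Theta$, some choice of $s$ and $w$ gives rate at least $V^{\rm stat}$.*

### 5.1. Optimality of the Guaranteed Fraction

A *normal simulator* is one with nondegenerate normal outputs and a unique optimum at $\theta_0$.

**Theorem 3.** *Suppose Assumption 1 holds and $\Theta$ is finite.*

*(a) If one procedure is consistent and has rate at least $\rho V^*$ for every normal simulator, then $\rho\le1/(k+3)$.*

*(b) Let $k=2$. If one procedure is consistent and has rate at least $\rho V^{\rm stat}$ for every normal simulator with unit variances, then $\rho\le1/2$.*

Part (a) shows that the constant in Corollary 1(a) is the best possible. Part (b) shows that $V^{\rm stat}$, like $V^*$, is a tuned benchmark: no single consistent procedure achieves it on all problems.

## 6. Continuous-valued and Nonparametric Input Models

Theorems 1 and 2 do not require $\Theta$ to be finite. On a continuous space, adaptivity is necessary for any positive rate.

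**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\theta_0$ is not an isolated point of $\Theta$. Consider a procedure that is consistent for all tilts of $\nu$ and whose sampling decisions do not depend on simulation outputs. Then $T^{-1}\log\mathcal E_T\to0$ almost surely.*

The design in Theorem 4 may depend on the input data, and any estimator is allowed. The next result quantifies the gap on grids.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $\Theta$ is a box in $\mathbb R^p$ with nonempty interior, and $d_\ell(\theta)=O(\|\theta-\theta_0\|^2)$. Let $\Theta^{(h)}=\Theta\cap(\theta_0+h\mathbb Z^p)$, with the uniform prior. As $h\to0$,*

$$V^{\rm stat}(\Theta^{(h)})=O\big(|\Theta^{(h)}|^{-2/(p+2)}\big),\qquad\text{whereas}\qquad V^*(\Theta^{(h)})\ge V^*(\Theta)>0 .$$

Thus even the untuned SCC exceeds the best tuned static rate by an unbounded factor.

**Example 1.** Let there be one source with $N(\theta,1)$ observations of unit cost, where $\theta_0=0$ and $\Theta=[-2,2]$. Let $k=2$, with normal outputs of standard deviation $1/2$ and $\eta_2(\theta)-\eta_1(\theta)=1-\theta$. Then $d(\theta)=\theta^2/2$ and $C(\theta)=(1-\theta)_+^2/2$, so $V^*=1/8$. SCC with shares $(1,2,2)/5$ has rate at least $1/10$. On a grid of spacing $h\le1$, some point of $[0,h^{1/3}]$ receives a static share of at most $h^{2/3}$. Hence $V^{\rm stat}\le h^{2/3}$, which is $1/100$ at $h=10^{-3}$.

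**Example 2.** Let $\Theta^\ell$ be the set of densities on $[0,1]^p$ whose logarithms are bounded by $M$ and $M$-Lipschitz, with the supremum metric. This infinite-dimensional space is compact by the Arzelà–Ascoli theorem. The divergence is continuous on it. The log-likelihood ratios are totally bounded in supremum norm and hence Glivenko–Cantelli. So Assumption 1 holds for every prior with full support.

Assumption 2 holds, for instance, when $i_0$ is unique and each output is a bounded function of a fixed number of input variates plus independent normal noise. Theorems 1 and 2 then apply unchanged. For compact classes, this answers the nonparametric question raised by Song and Kim (2025).

## 7. Conclusion

The optimal rate for learning the MPB from input data and simulation is (1). It is strictly larger than the static optimum on finite spaces and stays positive on continuous ones. SCC achieves the largest fraction of it that can be guaranteed without knowing the output distributions.

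Our algorithms need $T$ in advance, and we have not studied their finite-budget performance. The constant $1/(k+3)$ is proved sharp for every finite space. A larger constant may be possible on connected spaces or with known variances.

## References

Chernoff H (1959) Sequential design of experiments. *Ann. Math. Statist.* 30:755–770.

Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. *COLT*; arXiv:2303.09468.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Kartik D, Nayyar A, Mitra U (2019) Fixed-horizon active hypothesis testing. arXiv:1911.06912.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17:1–42.

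Kim T, Kim K-K, Song E (2022) Selection of the most probable best. arXiv:2207.07533.

Kim T, Song E (2022) Optimizing input data acquisition for ranking and selection: A view through the most probable best. *Proc. Winter Simulation Conf.*

Komiyama J, Tsuchiya T, Honda J (2022) Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

Li Z, Fan W, Hong LJ (2023) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Russo D (2020) Simple Bayesian algorithms for best-arm identification. *Oper. Res.* 68:1625–1647.

Song E, Kim T (2025) Optimizing input data collection for ranking and selection. arXiv:2502.16659.

Ungredda J, Pearce M, Branke J (2022) Bayesian optimisation vs. input uncertainty reduction. *ACM Trans. Model. Comput. Simul.* 32(3).

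Wang Y, Zhou E (2025) Ranking and selection with simultaneous input data collection. arXiv:2503.11773.

*What does it cost to trust a prediction? An efficient frontier for best-arm identification with advice.* Preprint, arXiv:2612.46213.

Wu D, Zhou E (2018) Analyzing and provably improving fixed budget ranking and selection algorithms. Preprint.

---

# Electronic Companion

Auxiliary lemmas are collected in Section EC.5. Every $o(T)$ term below may depend on the input streams, but not on the simulation outputs. Each proof uses only countably many simulators and tolerances, so its null sets can be combined. Let $\bar d=\max_{\ell,\theta}d_\ell(\theta)$, and let $\bar I$ be the bound on the rate functions from Lemma EC.1.

## EC.1. Proofs of Statements in Section 3

### EC.1.1. Proof of Lemma 1

Let $Z^\ell_r$ be the observations from source $\ell$, and put

$$e_\ell(n)=\sup_{\theta}\Big|\sum_{r\le n}\log\frac{f^\ell_{\theta^\ell}}{f^\ell_{\theta_0^\ell}}(Z_r^\ell)+nc_\ell d_\ell(\theta)\Big|.$$

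By Assumption 1(b), $e_\ell(n)=o(n)$ almost surely. In particular, the $n$th summand is bounded in $\theta$ for all large $n$. The summands are i.i.d., so almost surely all of them are bounded in $\theta$. Therefore

$$e_T:=\sum_\ell\max_{n\le T/c_\ell}e_\ell(n)=o(T).$$

(a) The likelihood ratio of $\theta$ to $\theta_0$ is within a factor $e^{e_T}$ of $\exp(-\sum_\ell c_\ell m_\ell d_\ell(\theta))$. The $\pi_0$-integral of the latter function is at most one. For every $\varepsilon>0$, it is at least $e^{-\varepsilon T}\pi_0\{\max_\ell d_\ell<\varepsilon\}$, and this prior mass is positive. The integral is thus $e^{-o(T)}$ uniformly in $m$. Bayes' formula gives (a).

(b) Choose an open product neighborhood $\prod_\ell U^\ell$ of $\theta_0$ on which $i_0$ is the unique best solution. By compactness, $c_\ell d_\ell\ge\zeta$ outside $U^\ell$ for some $\zeta>0$. After $n$ observations, the marginal posterior mass outside $U^\ell$ is at most

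$$\frac{e^{2e_\ell(n)-n\zeta/2}}{\pi_0\{c_\ell d_\ell<\zeta/2\}}\longrightarrow0.$$

For large $\min_\ell m_\ell$, the neighborhood therefore has posterior mass above $1/2$, and $i^*(\pi_m)=i_0$. If $p_T<1/2$, then $i_T^*=i_0$ and $\mathcal L_T=p_T$. Otherwise $\mathcal L_T\in\{p_T,1\}$ and $1\le2p_T$. ∎

### EC.1.2. Proof of Lemma 2

Given the input streams, the log-likelihood ratio $D_T$ of the history under $\nu'$ against $\nu$ is the sum of the log-likelihood ratios of the replications. Under $\nu'$, the difference $D_T-K_T$ is a sum of martingale differences. At most $T$ replications are made, so its variance is at most $MT$. By Chebyshev's inequality, $D_T\le K_T+\varepsilon T$ except with probability at most $M/(\varepsilon^2T)$.

If also $K_T-\log\mathcal L_T\le rT$, then $\mathcal L_Te^{-D_T}\ge e^{-(r+\varepsilon)T}$. The result follows from $\mathbb E_\nu[\mathcal L_T]=\mathbb E_{\nu'}[\mathcal L_Te^{-D_T}]$. ∎

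## EC.2. Proofs of Statements in Section 4

### EC.2.1. Proof of Theorem 1(a)

Fix $R>V^*$ and $\varepsilon>0$.

**Step 1. One tilt serves for every input allocation.** By (1), each $\beta\in\Delta$ admits a $\theta$ with $C(\theta)<R$ and $\beta^\top d(\theta)<R$. The second inequality holds on a neighborhood of $\beta$. By compactness of $\Delta$, there are distinct points $\vartheta_1,\dots,\vartheta_n$ such that

$$C(\vartheta_a)<R\ \text{ for all }a,\qquad\min_a\beta^\top d(\vartheta_a)<R\ \text{ for all }\beta\in\Delta.\tag{EC.1}$$

Lemma EC.3 gives a tilt $\nu'$ with all $\kappa_i(\theta)\le R$ under which $i_0$ is suboptimal at every $\vartheta_a$. Choose open sets $U_a\ni\vartheta_a$ on which $i_0$ remains suboptimal under $\nu'$ and $d_\ell\le d_\ell(\vartheta_a)+\varepsilon$ for all $\ell$.

**Step 2. The loss under the tilt.** By consistency for $\nu'$, the following hold with $\mathbb P_{\nu'}$-probability tending to one:

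$$\min_\ell m_\ell\ge m^*,\qquad\pi_0(U_a\cap\{\hat\imath_T\ne i_0\})\ge\tfrac12\pi_0(U_a)>0\ \text{ for all }a.$$

Apply (EC.1) to the realized ratios $\beta_\ell=c_\ell m_\ell/c^\top m$. Lemma 1 then gives

$$-\log\mathcal L_T\le(R+\varepsilon)\,c^\top m+o(T).$$

Also $K_T\le R\,(T-c^\top m)$. Thus $K_T-\log\mathcal L_T\le(R+2\varepsilon)T$ with $\mathbb P_{\nu'}$-probability tending to one. Lemma 2 bounds the limit superior by $R+3\varepsilon$. Let $R\downarrow V^*$ and $\varepsilon\downarrow0$. ∎

### EC.2.2. Proof of Theorem 1(b)

Universal consistency is Lemma EC.4. Let $\omega_T\to0$ be the largest oscillation of any $d_\ell$ on a cell.

Suppose that, after initialization, an amount at least $t$ is spent with ratios $\beta$. The initial observations cover the rounding, so $c_\ell m_\ell\ge t\beta_\ell$. Lemma 1(a) gives

$$\pi_m(A)\le\exp\Big(T\delta_T-t\inf_{\theta\in A}\beta^\top d(\theta)\Big).\tag{EC.2}$$

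**Step 1. The cost of verification.** Suppose $C(\theta_b)\ge V^*$. Each rate function increases with the distance from its mean. Hence $I_{i_0}(x(\theta_b),\theta_b)=C(\theta_b)$, and $I_i(x(\theta_b),\theta_b)\ge C_i(\theta_b)$ for $i\ne i_0$. All of these are at least $V^*$.

Let $\tau_{ib}$ be the number of extra replications that $(i,\theta_b)$ would need with no budget limit. For an integer $t\ge1$, the event $\tau_{ib}\ge t$ puts the mean of the first $n_0+t-1$ outputs on the wrong side of $x(\theta_b)$. Chernoff's bound gives

$$\mathbb P_\nu(\tau_{ib}\ge t)\le e^{-tV^*}.$$

The $\tau_{ib}$ are independent. For $0<R<V^*$, their sum $N^\circ$ therefore satisfies

$$\mathbb E_\nu e^{RN^\circ}\le\big(1-e^{R-V^*}\big)^{-kB}=e^{o(T)}.$$

**Step 2. The loss.** Put $A=\{\hat\imath_T\ne i_0\}\cup\Theta_{i_0}^c$, and suppose $N^\circ\le T'$. Then $i_0$ is reported on every cell with $C(\theta_b)\ge V^*$.

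By (1), $C(\theta)<V^*$ implies $\beta^{*\top}d(\theta)\ge V^*$. This applies to the representatives of the remaining cells. It also applies to every point of $\Theta_{i_0}^c$, where $C=0$. Hence $\beta^{*\top}d\ge V^*-\omega_T$ on $A$, and (EC.2) yields

$$\pi_m(A)\le\exp\{T(\delta_T+\omega_T)-R(T'-N^\circ)\}.$$

This also holds when $N^\circ>T'$, because the right side then exceeds one. By Step 1,

$$\mathbb E_\nu\pi_m(A)\le e^{-RT+o(T)}.$$

For large $T$ we have $n_0\ge m^*$. The loss defined with the intersection is at least $\mathcal L_T$. It equals $\pi_m(A)$ when $\pi_m(A)<1/2$, so it is at most $2\pi_m(A)$. Letting $R\uparrow V^*$ and using part (a) proves both limits. ∎

### EC.2.3. Proof of Proposition 1

Equal allocation shows that $V^{\rm stat}>0$. If $\alpha_0=0$, the term for $\theta_0$ in (5) vanishes. If $\alpha_0=1$, every other term vanishes. Thus $0<\alpha_0<1$.

By (3), $V^{\rm stat}\le\alpha_0C(\theta_0)$. Write the optimal $\beta$ as $(\sum_\ell\beta_\ell)\bar\beta$ with $\bar\beta\in\Delta$. For $\theta\ne\theta_0$, (3) gives

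$$V^{\rm stat}\le\Big(\sum_\ell\beta_\ell\Big)\bar\beta^\top d(\theta)+\Big(\sum_i\alpha_i(\theta)\Big)C(\theta)\le(1-\alpha_0)\max\{\bar\beta^\top d(\theta),C(\theta)\}.$$

Using $\bar\beta$ in (1) proves the claim. ∎

## EC.3. Proofs of Statements in Section 5

### EC.3.1. Proof of Theorem 2

Universal consistency is Lemma EC.4.

**Step 1. The incumbent.** Compare the likelihood of $\theta_{\hat b}$ with that of the representative of the cell containing $\theta_0$. Assumption 1(b) gives $\sum_\ell c_\ell d_\ell(\theta_{\hat b})\to0$, so $\theta_{\hat b}\to\theta_0$ almost surely. The function $g_i$ is continuous, and homogeneous of degree one in its weights. Lemma EC.2 and a union bound give

$$\mathbb P_\nu(j\ne i_0)\le e^{-s_1HT+o(T)}.\tag{EC.3}$$

**Step 2. Long duels are unlikely.** Generate in advance the independent output streams for all duels with incumbent $i_0$. Let $\tau_{bi}$ be the number of steps beyond $n_0$ that the duel $(b,i)$ needs to finish. Put $\xi_{bi}=C^q(\theta_b)\tau_{bi}$, interpreted as zero when $C^q(\theta_b)=0$. Let $X=\sum_{b,i}\xi_{bi}$.

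After $n$ steps with weight $q$, the two sample sizes are at least $qn-1$ and $(1-q)n$. By Lemma EC.2, the duel is unfinished after $n\ge n_0$ steps with probability at most $e^{\bar I-nC^q(\theta_b)}$. It follows that $\mathbb P_\nu(\xi_{bi}\ge t)\le e^{\bar I-t}$ for all real $t>0$. This bound does not depend on how small $C^q(\theta_b)$ is. By independence, for $0<\varepsilon<1$,

$$\mathbb E_\nu e^{(1-\varepsilon)X}\le(1+e^{\bar I}/\varepsilon)^{kB}=e^{o(T)}.\tag{EC.4}$$

**Step 3. If $j=i_0$ and the final open set $S$ is nonempty, then**

$$X+s_3T\,v(S)\ge TW-O(T^{3/4}).\tag{EC.5}$$

Let $\beta^\circ$ attain (7). For large $T$, every $b\ne\hat b$ satisfies

$$s_3\beta^{\circ\top}d(\theta_b)+s_2C^q(\theta_b)\ge W.$$

If $\theta_0$ is isolated, this holds because eventually $\theta_{\hat b}=\theta_0$. Otherwise the inequality holds on all of $\Theta$ by continuity.

Let $S_r\supseteq S$ be the open set at the start of round $r$. Average the last inequality with respect to $\mu_{S_r}$. By (6), the average of $\beta^{\circ\top}d(\theta_b)$ is at most $v(S_r)$, and $v(S_r)\le v(S)$. Therefore

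$$s_2\sum_b\mu_{S_r}(b)\,C^q(\theta_b)\ge W-s_3v(S).$$

Each step given to cell $b$ in the Challenge phase contributes $C^q(\theta_b)$ to $X$. A cell closes at most once, so in at least $n_0-B$ rounds all allotted steps are used. After rounding, each such round contributes at least

$$\frac{T'}{n_0}\big(W-s_3v(S)\big)-B\bar I.$$

Sum over $n_0-B$ of these rounds; all other contributions are nonnegative. Both $W$ and $v(S)$ are bounded, and $T-T'$, $TB/n_0$ and $n_0B$ are $O(T^{3/4})$. This gives (EC.5).

**Step 4. Proof of (a).** Suppose $j=i_0$. If $S$ is empty, then $p_T=0$. Otherwise $\{\hat\imath_T\ne i_0\}$ lies in the open cells, on which $\beta_S^\top d\ge v(S)-\omega_T$. By (EC.2) and (EC.5),

$$p_T\le e^{-s_3Tv(S)+o(T)}\le e^{X-TW+o(T)}.$$

Since $p_T\le p_T^{1-\varepsilon}$, Lemma 1(b), (EC.3) and (EC.4) give

$$\mathcal E_T\le e^{-s_1HT+o(T)}+e^{-(1-\varepsilon)WT+o(T)}.$$

Let $\varepsilon\downarrow0$.

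**Step 5. Proof of (b).** The claim is trivial if $W=0$. Otherwise $\mathcal E_T\to0$ by (a), so $i_T^*=i_0$ with probability tending to one. We may therefore assume that $\Theta_{i_0}^c$ is nonempty.

Choose a finite $F\subseteq\Theta_{i_0}^c$ such that $d(F)$ is an $\varepsilon$-net of $d(\Theta_{i_0}^c)$ in the maximum norm. With probability tending to one, the following three statements hold:

- $j=i_0$, by (EC.3).
- $X\le\varepsilon T$, by (EC.4) and Markov's inequality.
- The report differs from $i_0$ at every point of $F$, by Lemma EC.4.

On this event every cell that meets $F$ is open. Hence $\beta_S^\top d\ge v(S)-\omega_T-\varepsilon$ on $\Theta_{i_0}^c$. By (EC.2) and (EC.5),

$$\pi_m(\Theta_{i_0}^c)\le e^{-(W-2\varepsilon)T+o(T)}.$$

Since $\varepsilon$ is arbitrary, (b) follows. ∎

### EC.3.2. Proof of Corollary 1

(a) By (3), $H\ge C(\theta_0)/k\ge V^*/k$ and $C^q\ge C/2$. Thus $s_1H\ge V^*/(k+3)$, and

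$$W\ge\frac1{k+3}\max_{\beta\in\Delta}\min_\theta\{\beta^\top d(\theta)+C(\theta)\}\ge\frac{V^*}{k+3}.$$

(b) For normal outputs,

$$g_i(a,a';\theta)=\frac{(\eta_i-\eta_{i_0})_+^2}{2(\lambda_i^2/a+\lambda_{i_0}^2/a')}.$$

The stated weights give $C^q=C$ by (4). Hence $W\ge s_2V^*=(1-s_1)V^*/2$.

(c) Take an optimum $(\alpha,\beta)$ of (5). Every $\alpha_i(\theta_0)$ is positive because $V^{\rm stat}>0$. Set $s_1=\alpha_0$, $w_i=\alpha_i(\theta_0)/\alpha_0$ and $s_3=\sum_\ell\beta_\ell$. Then $s_1H\ge V^{\rm stat}$. Moreover $s_2\ge\sum_i\alpha_i(\theta)$ for each $\theta\ne\theta_0$, so (3) gives $W\ge V^{\rm stat}$. ∎

### EC.3.3. Proof of Theorem 3

Assume $\rho>0$. By Lemma 2, a procedure with rate at least $r$ under $\nu$ satisfies

$$\mathbb P_{\nu'}\big(K_T-\log\mathcal L_T>(r-\varepsilon)T\big)\to1\quad\text{for every }\varepsilon>0.\tag{EC.6}$$

We fix one reference simulator $\nu'$ and apply (EC.6) to several choices of $\nu$. Below, "with high probability" means with $\mathbb P_{\nu'}$-probability tending to one.

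**Part (a).** Let $\sigma$ be a large integer. The reference $\nu'$ has unit variances and mean vectors

$$(0,2\sigma,4\sigma,\dots,4\sigma)\ \text{ at }\theta_0,\qquad(2\sigma,0,4\sigma,\dots,4\sigma)\ \text{ at each }\theta\ne\theta_0.$$

By consistency, with high probability the report is $1$ at $\theta_0$ and $2$ elsewhere, and $\min_\ell m_\ell$ exceeds any fixed number.

*Step 1. The share of input data.* Let $v=\max_{\beta\in\Delta}\min_{\theta\ne\theta_0}\beta^\top d(\theta)$, which is positive. Then $V^*(\nu')=\min\{\sigma^2/2,v\}=v$ for large $\sigma$.

Take $\nu=\nu'$, so that $K_T=0$. Lemma 1 gives $-\log\mathcal L_T\le v\,c^\top m+o(T)$ with high probability. By (EC.6), for every $\varepsilon>0$ we have $c^\top m/T\ge\rho-\varepsilon$ with high probability.

*Step 2. The shares of simulation.* Partition the solution–parameter pairs into the $k+2$ groups below. For each group $G$, obtain $\nu^G$ from $\nu'$ by changing only the laws in $G$.

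| Group $G$ | New law | Best solution at every $\theta$ under $\nu^G$ |
|---|---|---|
| Solution 1 at $\theta_0$ | $N(\sigma^2,\sigma^2)$ | 2 |
| Solution 2 at $\theta_0$ | $N(-\sigma^2,\sigma^2)$ | 2 |
| Solution 1 at all $\theta\ne\theta_0$ | $N(-\sigma^2,\sigma^2)$ | 1 |
| Solution 2 at all $\theta\ne\theta_0$ | $N(\sigma^2,\sigma^2)$ | 1 |
| Solution $i$ at all $\theta$, for each $i\ge3$ | $N(-\sigma^2,\sigma^2)$ | $i$ |

By (4), in every case

$$V^*(\nu^G)\ge\min_\theta C(\theta)\ge\underline C:=\frac{(\sigma^2-2\sigma)^2}{2(\sigma+1)^2}.$$

For $|y|\le4\sigma$, the divergence $\mathsf D^{\rm KL}\big(N(y,1)\,\|\,N(\pm\sigma^2,\sigma^2)\big)$ equals

$$\log\sigma+\frac{1+(\sigma^2\mp y)^2}{2\sigma^2}-\frac12\ \le\ \bar\kappa:=\log\sigma+\frac{(\sigma+4)^2}{2}.$$

Thus $K_T\le\bar\kappa N_G$ for $\nu=\nu^G$, where $N_G$ counts the replications in $G$.

With high probability the report takes both values $1$ and $2$, so it differs somewhere from the optimum of $\nu^G$. Lemma 1, applied to $\nu^G$, gives $-\log\mathcal L_T\le\bar dT+o(T)$. By (EC.6), with high probability

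$$N_G/T\ge(\rho\underline C-\bar d)/\bar\kappa-\varepsilon.$$

*Step 3. Adding the shares.* These $k+3$ inequalities hold simultaneously with high probability, and $c^\top m+\sum_GN_G\le T$. Letting $\varepsilon\downarrow0$ gives

$$\rho+(k+2)\,\frac{\rho\underline C-\bar d}{\bar\kappa}\le1.$$

As $\sigma\to\infty$, we have $\underline C/\bar\kappa\to1$ and $\bar d/\bar\kappa\to0$. Hence $(k+3)\rho\le1$.

**Part (b).** Fix $\vartheta\ne\theta_0$, and let $v_1=\max_\ell d_\ell(\vartheta)>0$. All variances are one. Let $\nu'$ have means $(1,0)$ at $\vartheta$ and $(0,\sigma^3)$ elsewhere. Let $\nu''$ be the same except for means $(1-\sigma,\sigma)$ at $\vartheta$.

In (5), give each $\theta\ne\vartheta$ the share $\sigma^{-3}$, split equally between the two solutions. The term for each such $\theta$ is then at least $\sigma^3/8$. For $\nu'$, give the remaining share to a source that attains $v_1$. For $\nu''$, split it equally between the two solutions at $\vartheta$. As $\sigma\to\infty$, this shows that

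$$V^{\rm stat}(\nu')\ge(1-o(1))\,v_1,\qquad V^{\rm stat}(\nu'')\ge(1-o(1))\,\sigma^2/2.$$

With high probability the report at $\vartheta$ is $2$. For $\nu=\nu'$, this gives $-\log\mathcal L_T\le v_1c^\top m+o(T)$. For $\nu=\nu''$, it gives $-\log\mathcal L_T\le\bar dT+o(T)$, while $K_T\le(T-c^\top m)\sigma^2/2$.

By (EC.6), the input share and the simulation share are each at least $\rho-o(1)$ with high probability, where $o(1)$ refers to $\sigma\to\infty$. Thus $2\rho\le1$. ∎

## EC.4. Proofs of Statements in Section 6

### EC.4.1. Proof of Theorem 4

Fix $\varepsilon>0$, an integer $n$, and $R>\max_\theta C(\theta)$. Since $\theta_0$ is not isolated, $\{\max_\ell d_\ell<\varepsilon\}$ contains $n$ disjoint nonempty open sets $U_1,\dots,U_n$.

For each $a$, Lemma EC.3 gives a tilt $\nu^a$ that equals $\nu$ outside $U_a$ and has $\kappa_i\le R$. Under $\nu^a$, solution $i_0$ is suboptimal on a nonempty open subset of $U_a$. By consistency and Lemma 1, $-\log\mathcal L_T\le2\varepsilon T$ with $\mathbb P_{\nu^a}$-probability tending to one.

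Some $U_a$ always receives at most $T/n$ replications. So for each $T$ there is an index $a$ for which this happens with probability at least $1/n$. The design has the same law under every simulator, and therefore

$$\mathbb P_{\nu^a}\big(K_T-\log\mathcal L_T\le(R/n+2\varepsilon)T\big)\ge1/n-o(1).$$

Lemma 2 gives $\limsup_T-T^{-1}\log\mathcal E_T\le R/n+3\varepsilon$. Let $n\to\infty$ and $\varepsilon\downarrow0$, and note that $\mathcal E_T\le1$. ∎

### EC.4.2. Proof of Proposition 2

Restricting the minimum in (1) to a subset cannot decrease it, so $V^*(\Theta^{(h)})\ge V^*(\Theta)$.

Put $r=h^{p/(p+2)}$. For small $h$, the number of grid points within distance $r$ of $\theta_0$ is at least a constant multiple of $(r/h)^p=r^{-2}$. Every static allocation therefore gives one of these points a total share $O(r^2)$. By (3), the term for that point in (5) is $O(r^2)$. Finally, $|\Theta^{(h)}|$ is of order $h^{-p}$, so $r^2$ is of order $|\Theta^{(h)}|^{-2/(p+2)}$. ∎

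## EC.5. Auxiliary Results

**Lemma EC.1.** *Under Assumption 2, $\Lambda_i'$ and $\Lambda_i''$ are continuous on $O_i$. The functions $u_i$ and $I_i$ are continuous on the compact set $\{(x,\theta):x\in J(\theta)\}$, so the $I_i$ have a common bound $\bar I$. The functions $g_i$, $C$ and $C^q$ are continuous.*

*Proof.* Let $(u,\theta)\in O_i$ and $\theta_n\to\theta$. For large $n$, the moment generating functions at $\theta_n$ are analytic and uniformly bounded on a complex neighborhood of $u$. They converge at its real points. By Vitali's theorem, they converge locally uniformly together with their derivatives.

Since $\Lambda_i'$ is strictly increasing in $u$, its inverse $u_i$ is continuous, and so is $I_i$. Parametrize the segment from $\eta_{i_0}(\theta)$ to $\eta_i(\theta)$ by $[0,1]$. On $\{\eta_i\ge\eta_{i_0}\}$, both $g_i$ and $C_i$ are then minima of continuous functions over a fixed compact set. They vanish where $\eta_i=\eta_{i_0}$, so their extensions by zero are continuous. ∎

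In particular, every tilt has continuous means and bounded variances, and satisfies the hypothesis of Lemma 2.

**Lemma EC.2.** *Let $\bar Y_i$ and $\bar Y_{i_0}$ be independent averages of $n$ and $n'$ replications at $\theta$. Then $\mathrm P(\bar Y_i\le\bar Y_{i_0})\le e^{-g_i(n,n';\theta)}$.*

*Proof.* We may assume $\eta_i(\theta)>\eta_{i_0}(\theta)$. The derivative of $I_i$ in $x$ is $u_i$. The minimizer $x$ defining $g_i$ is therefore interior and satisfies

$$t:=n'u_{i_0}(x,\theta)=-nu_i(x,\theta)>0.$$

Markov's inequality bounds the probability by

$$\mathrm Ee^{t(\bar Y_{i_0}-\bar Y_i)}=\exp\{n\Lambda_i(u_i,\theta)+n'\Lambda_{i_0}(u_{i_0},\theta)\}=\exp\{-nI_i(x,\theta)-n'I_{i_0}(x,\theta)\}.\qquad∎$$

**Lemma EC.3.** *Let $\vartheta_1,\dots,\vartheta_n$ have disjoint open neighborhoods and satisfy $C(\vartheta_a)<R$. There is a tilt that equals $\nu$ outside these neighborhoods, has $\kappa_i(\theta)\le R$ everywhere, and makes $i_0$ suboptimal at every $\vartheta_a$.*

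*Proof.* No change is needed near a point $\vartheta_a\notin\Theta_{i_0}$. Otherwise choose $i$ with $C_i(\vartheta_a)<R$, and put $x=x_i(\vartheta_a)$.

Tilting solution $j$ by $u$ gives divergence $u\Lambda_j'(u,\theta)-\Lambda_j(u,\theta)$. This is continuous, increases as $u$ moves away from zero, and equals $I_j(x,\theta)$ at $u=u_j(x,\theta)$.

At $\vartheta_a$, tilt $i$ by $u_i(x,\vartheta_a)$ and tilt $i_0$ by slightly more than $u_{i_0}(x,\vartheta_a)$. Both divergences are below $R$. Solution $i$ now has mean $x$, and $i_0$ has mean above $x$.

Multiply these two tilts by a continuous $[0,1]$-valued function that equals one at $\vartheta_a$ and vanishes outside a small ball. The segments from zero to the two tilts are compact. For a small enough ball, the graphs therefore stay in $O_i$ and $O_{i_0}$, and the divergences stay below $R$. ∎

**Lemma EC.4.** *For Algorithms 1 and 2, every simulator $\nu'$ and every $\theta$, the report $\hat\imath_T(\theta)$ is optimal at $\theta$ with $\mathbb P_{\nu'}$-probability tending to one. Both algorithms are universally consistent.*

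*Proof.* The averages of i.i.d. outputs form a reverse martingale. If the variances are at most $M$, Doob's inequality gives

$$\mathrm P\Big(\sup_{n\ge n_1}|\bar Y_n-\eta|>\varepsilon\Big)\le\frac{M}{n_1\varepsilon^2}.$$

Given the input data, either algorithm draws from $O(B)$ output streams. Every average it compares has at least $an_0$ terms, for a constant $a>0$. All these averages are therefore within $\varepsilon$ of their means, except with probability $O(B/n_0)\to0$.

The solution reported on $Q_b$ has won or tied a comparison at $\theta_b$ against every other solution. On the event above, its mean is within $2\varepsilon$ of the best at $\theta_b$. By uniform continuity, it is within $3\varepsilon$ of the best throughout $Q_b$ for large $T$.

For fixed $\theta$, take $3\varepsilon$ smaller than every positive optimality gap at $\theta$. This proves the first claim. By Fubini's theorem and dominated convergence, the expected prior mass of incorrect reports tends to zero. Finally, $m_\ell\ge n_0\to\infty$ for every $\ell$. ∎
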